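# A Lai–Robbins Law for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often and where Gaussian process Thompson sampling (GP-TS) queries suboptimal inputs when the objective is drawn from its prior, and whether any algorithm can explore less. Let $\Delta(x)$ be the optimality gap. For a Matérn kernel of any smoothness $\nu>0$ in any dimension $d$, we prove three results. (i) Every algorithm with subpolynomial expected lenient regret must asymptotically place at least $c_*(\log T/\Delta(x)^2)^{1+d/(2\nu)}$ queries per unit volume near $x$, for an explicit $c_*$. (ii) GP-TS places exactly this many, so its lenient regret is optimal, including the constant, at all tolerances at once. (iii) Its polynomial regret tail is the necessary price of this efficiency, and scaling the posterior variance traces the exact trade-off. For the squared exponential kernel the conclusion reverses. The queries of GP-TS follow a weighted arcsine law and its lenient regret diverges, while a modified algorithm has bounded expected lenient regret.

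## 1 Introduction

Bayesian optimization (BO) searches for the maximizer of an expensive function by fitting a Gaussian process (GP) to noisy evaluations. We work in the Bayesian setting, in which the function is itself drawn from the GP. Two standard algorithms are GP-UCB (Srinivas et al., 2010) and GP-TS (Russo and Van Roy, 2014). Both keep returning to regions that look suboptimal. We ask how much of this exploration is necessary.

For finitely many independent Gaussian arms the answer is classical. A uniformly good algorithm must pull an arm with gap $\Delta$ about $2\sigma^2\log T/\Delta^2$ times, and this number suffices (Lai and Robbins, 1985). To our knowledge, no corresponding law is known for BO on a continuous domain.

Takeno and Iwazaki (2026) proved two results that bear on this question. First, GP-TS has polylogarithmic expected *lenient regret*, which is the regret from queries whose gap exceeds a fixed tolerance. Second, on a two-armed instance, GP-TS has linear regret with probability at least $cT^{-17}$. They asked whether the second phenomenon occurs on continuous domains and described its extension to arbitrary algorithms as difficult. They also conjectured that logarithmic dependence on the failure probability $\delta$ requires a tuning parameter or added exploration.

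We show that one law governs both the lenient regret and the tail. For a Matérn kernel, put $\kappa=1+d/(2\nu)$. To reduce the probability of linear regret to $e^{-L}$, an algorithm must query with density at least
$$
c_*\left(\frac{L}{\Delta(x)^2}\right)^{\kappa}.
$$
GP-TS attains this density with $L=\log T$, the smallest value compatible with subpolynomial expected lenient regret.

Our contributions are the following.

1. Theorem 3.1 proves the lower bound for arbitrary algorithms, with the exact constant.
2. Theorem 3.2 gives the almost sure limiting query density of GP-TS and GP-UCB. Unmodified GP-TS is asymptotically optimal. GP-UCB with its standard theoretical confidence width is worse by the factor $(2d+2)^\kappa$. Theorem 3.3 finds the exact optimum when the tolerance is known in advance.
3. Theorem 3.4 shows that GP-TS with a scaled variance attains the optimal trade-off between lenient regret and tail exponent. It also proves the conjecture above for Matérn priors and all algorithms with subpolynomial expected lenient regret.
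4. Theorems 3.5 and 3.6 give the exact law for the squared exponential (SE) kernel, and show that GP-TS is then suboptimal by an unbounded factor.

### 1.1 Related Work

Merlis and Mannor (2021) introduced lenient regret for finitely many arms. Cai et al. (2021) studied it for GP bandits. Their lower bounds are worst-case bounds over a ball of the reproducing kernel Hilbert space (RKHS) at a prescribed $\delta$. Iwazaki (2025) used lenient regret to improve the cumulative regret bound of GP-UCB. Recent frequentist analyses of GP-TS include Roy et al. (2026) and Wang et al. (2026).

The closest result is Theorem 3.3 of Takeno and Iwazaki (2026). For sufficiently smooth Matérn kernels, it bounds the expected number of bad queries by $O(\log^{3+d/\nu}T)$. Their argument gives $O(\log^\kappa T)$ when combined with the sharp order of the information gain (Janz et al., 2026), but it gives neither a limit nor a lower bound. We use their idea of exchanging the objective with the posterior sample when we pass to expectations.

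For independent arms, Thompson sampling is asymptotically optimal (Kaufmann et al., 2012) and obeys a strong law (Fan and Glynn, 2022). Optimality forces heavy regret tails in that setting (Fan and Glynn, 2021); see also Simchi-Levi et al. (2023). When arms share information, the optimal allocation solves an optimization problem (Graves and Lai, 1997), and Lattimore and Szepesvári (2017) explain why optimism and Thompson sampling can miss its solution even in linear bandits. Optimality of GP-TS therefore does not follow from the finite theory.

The formula for posterior variance under uniform sampling is familiar from equivalent kernels (Sollich and Williams, 2004). Our counting arguments draw on optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970). The SE analysis uses an equidistribution theorem of Berman et al. (2011). The ability of analytic kernels to extrapolate from local data was used by Yarotsky (2013) to show inconsistency of expected improvement.

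## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal X=[0,1]^d$. In round $t$, an algorithm selects $x_t\in\mathcal X$ and observes $f(x_t)$ with noise. It may be randomized and may depend on the horizon $T$. Let $\mathcal F_t$ be generated by the first $t$ rounds, including their randomization. With $x^*$ the maximizer of $f$, define $\Delta(x)=f(x^*)-f(x)$, $r_t=\Delta(x_t)$, and
$$
R_T=\sum_{t\le T}r_t,\qquad LR_T(\varepsilon)=\sum_{t\le T}r_t\mathbf 1\{r_t\ge\varepsilon\},\qquad N_T(B)=\#\{t\le T:x_t\in B\}.
$$

**Definition 2.1.** An algorithm is *consistent* if $\mathbb E[LR_T(\varepsilon)]\le T^{o(1)}$ for every $\varepsilon>0$.

This is the Bayesian counterpart of the condition of Lai and Robbins. Since $R_T\le\varepsilon T+LR_T(\varepsilon)$,
$$
\Pr(R_T\ge aT)\le\frac{\mathbb E[LR_T(\varepsilon)]}{(a-\varepsilon)T}\qquad(a>\varepsilon).\tag{1}
$$

Measures converge *away from $x^*$* if their integrals converge for every continuous function that vanishes near $x^*$. We write $\bar\Phi$ for the standard normal upper tail and $|Q|$ for the volume of $Q$. Constants $c,C>0$ may change between occurrences and never depend on $T$.

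### 2.2 Gaussian Process Regression

**Assumption 2.2.** The objective is $f\sim\mathcal{GP}(0,k)$, and the noise variables are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The kernel is either the SE kernel $\exp(-|x-y|^2/(2\ell^2))$ or the Matérn kernel
$$
k(x,y)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{A\,e^{i\omega\cdot(x-y)}\,d\omega}{(2\nu/\ell^2+|\omega|^2)^{\nu+d/2}},\qquad A=\frac{2^d\pi^{d/2}\Gamma(\nu+d/2)(2\nu)^\nu}{\Gamma(\nu)\ell^{2\nu}},
$$
with $\nu,\ell>0$.

This assumption is in force throughout. The paths are continuous, $k(x,x)=1$, and $x^*$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

Given $\mathcal F_t$, $f$ is a GP with mean $\mu_t$ and variance $\sigma_t^2$. If $\mathcal H$ is the RKHS of $k$ on $\mathbb R^d$, then
$$
\sigma_t^2(x)=\sup_{0\ne h\in\mathcal H}\frac{h(x)^2}{\|h\|_{\mathcal H}^2+\sigma^{-2}\int h^2\,dN_t}.\tag{2}
$$

For Matérn kernels, define
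$$
\kappa=1+\frac d{2\nu},\qquad J=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\omega}{1+|\omega|^{2\nu+d}/A},\qquad c_*=\sigma^2(2J)^\kappa .
$$
For example, $d=1$ and $\nu=1/2$ give $\kappa=2$ and $c_*=2\sigma^2/\ell$.

### 2.3 Information Gain

For points $z_1,\dots,z_n$ with kernel matrix $K$, let $\mathcal I(z_1,\dots,z_n)=\log\det(I+\sigma^{-2}K)$. The maximum information gain is $\gamma_n=\frac12\max\mathcal I$. Discarding observations increases posterior variances, so every finite set $\mathcal T$ of rounds satisfies
$$
\sum_{t\in\mathcal T}\log\bigl(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\bigr)\le\mathcal I\bigl((x_t)_{t\in\mathcal T}\bigr).\tag{3}
$$
We have $\gamma_n=O(n^{1-1/\kappa})$ for Matérn kernels (Lemma F.3) and $\gamma_n=O(\log^{d+1}n)$ for the SE kernel (Srinivas et al., 2010). Hence, for every query sequence and $0<s\le1$,
$$
\#\{t\ge1:\sigma_{t-1}(x_t)\ge s\}\le\begin{cases}Cs^{-2\kappa}&\text{(Matérn)},\\ Cs^{-2}\log^{d+1}(2/s)&\text{(SE)}.\end{cases}\tag{4}
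$$

### 2.4 GP-TS and GP-UCB

Fix $b>0$. Both algorithms choose $x_t\in\arg\max g_t$.

- **GP-TS($b$)** uses $g_t=\mu_{t-1}+\sqrt b\,W_t$. Given $\mathcal F_{t-1}$, $W_t$ is an independent copy of $f-\mu_{t-1}$. Ordinary GP-TS is the case $b=1$.
- **GP-UCB($b$)** uses $g_t=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$, for any deterministic sequence $\beta_t\sim2b\log t$.

We write $\lambda_t=\sqrt{2b\log t}$.

## 3 Regret Analysis

Sections 3.1–3.3 concern Matérn kernels with arbitrary $\nu>0$ and $d\ge1$. For $\varepsilon>0$ and $\tau\ge0$, define the bounded random variable
$$
\mathcal C_\tau(\varepsilon)=c_*\int_{\{\Delta\ge\varepsilon\}}\frac{\Delta(x)}{(\Delta(x)+\tau)^{2\kappa}}\,dx .
$$

### 3.1 Regret Lower Bound for Arbitrary Algorithms

**Theorem 3.1.** Let $\tau\ge0$, $L_T\to\infty$ and $L_T=o(T)$. Suppose that an algorithm satisfies
$$
\Pr(R_T\ge aT)\le e^{-(1-o(1))L_T}\quad\text{for every }a>\tau .
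$$
Then, for every $\varepsilon>0$ and open set $U$,
$$
\frac{N_T(U\cap\{\Delta>\varepsilon\})}{L_T^\kappa}\ge c_*\int_{U\cap\{\Delta>\varepsilon\}}\frac{dx}{(\Delta+\tau)^{2\kappa}}-o_P(1),
\qquad
\frac{LR_T(\varepsilon)}{L_T^\kappa}\ge\mathcal C_\tau(\varepsilon)-o_P(1).
$$
Moreover, $\liminf_T\mathbb E[LR_T(\varepsilon)]/L_T^\kappa\ge\mathbb E[\mathcal C_\tau(\varepsilon)]$. The statement also holds along any subsequence of horizons.

By (1), every consistent algorithm satisfies the hypothesis with $\tau=0$ and $L_T=\log T$.

The exponent $\kappa$ has a simple explanation. A bump of fixed height and width $w$ has prior probability about $\exp(-cw^{-2\nu})$. At confidence $e^{-L}$, all bumps wider than $L^{-1/(2\nu)}$ must be excluded. There are about $L^{d/(2\nu)}$ places for such a bump, and each needs about $L$ queries.

**Proof sketch.** Given the data, $f(x)-T^{-1}\sum_tf(x_t)$ is Gaussian and is at most $R_T/T$. A small regret tail therefore forces $\sqrt{2L_T}\,\sigma_T\le\Delta+\tau+o_P(1)$. Averaging (2) over translates of a nearly optimal bump converts this into a local query count. See Appendix A.

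### 3.2 Exact Lenient Regret

**Theorem 3.2.** For GP-TS($b$) and GP-UCB($b$), almost surely,
$$
\frac{N_T(dx)}{(\log T)^\kappa}\longrightarrow b^\kappa c_*\,\frac{dx}{\Delta(x)^{2\kappa}}\qquad\text{away from }x^* .
$$
For every $\varepsilon>0$, $LR_T(\varepsilon)/(\log T)^\kappa\to b^\kappa\mathcal C_0(\varepsilon)$ almost surely. For ordinary GP-TS this convergence also holds in $L^1$, so that
$$
\mathbb E[LR_T(\varepsilon)]\sim c_*(\log T)^{1+d/(2\nu)}\;\mathbb E\int_{\{\Delta\ge\varepsilon\}}\Delta(x)^{-1-d/\nu}\,dx .
$$

Thus GP-TS is consistent and meets the bound of Theorem 3.1 in every region and at every tolerance, without knowing $\varepsilon$ or $T$. The width of Srinivas et al. (2010) for continuous domains has $b=2d+2$. For $d=10$ and $\nu=5/2$, its asymptotic lenient regret is $22^3$ times that of GP-TS.

**Proof sketch.** We first show that $\lambda_t\sigma_t\le\Delta+o(1)$ everywhere, with asymptotic equality at the queried points. The inequality bounds the query count in a cube from below at all times. The equality says how much information each query gains. Comparing the accumulated information with a sharp upper bound leaves room for only one value of the count. See Appendix B.

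An algorithm designed for a single tolerance need not be consistent. We can determine exactly how much it can save.

**Theorem 3.3.** For every $\varepsilon>0$, with the infimum taken over all algorithms,
$$
\inf\mathbb E[LR_T(\varepsilon)]\sim(\log T)^\kappa\,\mathbb E[\mathcal C_\varepsilon(\varepsilon)] .
$$

Since $\mathcal C_0(\varepsilon)\le4^\kappa\mathcal C_\varepsilon(\varepsilon)$, no algorithm improves on GP-TS by more than the asymptotic factor $4^\kappa$, even when it knows $\varepsilon$ and $T$. The proof is in Appendix C.

### 3.3 Lenient Regret and the Regret Tail

**Theorem 3.4.**

(i) Fix $\varepsilon,a>0$. There is $C$ such that, for all large $T$ and $1\le n\le T$, every algorithm with $\mathbb E[LR_T(\varepsilon)]\le n$ satisfies
$$
\Pr(R_T\ge aT)\ge\exp(-Cn^{1/\kappa}).
$$

(ii) GP-TS($b$) satisfies $\Pr(R_T\ge aT)\le T^{-b+o(1)}$ for every $a>0$. Conversely, for each $b'>b$ there is $a>0$ such that $\Pr(R_T\ge aT)\ge T^{-b'}$ for all large $T$.

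By (i), every algorithm whose expected lenient regret has the same order as that of GP-TS has a polynomial regret tail. More generally, if $\mathbb E[LR_T(\varepsilon)]\le T^{o(1)}$ for one $\varepsilon$, then $\Pr(R_T\ge T)\ge\exp(-T^{o(1)})$. No such algorithm can guarantee $R_T\le T^{1-c}\log^q(1/\delta)$ with probability $1-\delta$ for all small $\delta$, for any $c,q>0$. Within this class, a logarithmic guarantee requires the algorithm to be tuned to $\delta$, as GP-UCB is. This is a precise form of the conjecture of Takeno and Iwazaki (2026).

Part (ii), together with Theorems 3.1 and 3.2, identifies the trade-off exactly. Tail exponent $b$ requires lenient regret $b^\kappa\mathcal C_0(\varepsilon)(\log T)^\kappa$, and GP-TS($b$) attains both. By (1), GP-TS($b$) is not consistent for $b<1$. The unscaled posterior is therefore the least exploratory consistent member of the family.

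**Proof sketch.** Part (i) uses the Gaussian variable from Theorem 3.1. For (ii), suppose the posterior error at $x^*$ is below $(1-\eta)\lambda_T$ standard deviations in many rounds. Then optimistic samples are frequent enough to reduce the uncertainty there. Linear regret requires larger errors, which have probability about $T^{-b}$. See Appendix D.

### 3.4 Squared Exponential Kernels

Let $\Pi(dx)=\prod_{i=1}^d\bigl(\pi\sqrt{x^{(i)}(1-x^{(i)})}\bigr)^{-1}dx$ be the product arcsine distribution on $\mathcal X$, and put
$$
D_T=\frac1{d!}\left(\frac{\log\log T}{\log\log\log T}\right)^d .
$$

**Theorem 3.5.** For the SE kernel and ordinary GP-TS, almost surely,
$$
\frac{N_T(dx)}{D_T\log T}\longrightarrow\frac{2\sigma^2}{\Delta(x)^2}\,\Pi(dx)\qquad\text{away from }x^*.
$$
For every $\varepsilon>0$, $LR_T(\varepsilon)/(D_T\log T)\to2\sigma^2\int_{\{\Delta\ge\varepsilon\}}\Delta^{-1}d\Pi$ almost surely.

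GP-TS thus explores as if it faced $D_T$ independent arms distributed according to $\Pi$. The limit favors the boundary of the domain and, given $f$, does not depend on the lengthscale. For this kernel, however, unbounded lenient regret is avoidable.

**Theorem 3.6.** For the SE kernel, there is an algorithm, independent of $T$ and $\varepsilon$, such that $\sup_T\mathbb E[LR_T(\varepsilon)]<\infty$ for every $\varepsilon>0$. It follows the GP-TS rule in all but $T^{o(1)}$ of its first $T$ rounds, and $\mathbb E[R_T]=O(\sqrt{T\gamma_T\log T})$.

**Proof sketch.** At the precision that GP-TS reaches away from $x^*$, the SE model behaves like polynomial regression with $D_T$ coefficients. The leverage of the design then equidistributes according to $\Pi$. For Theorem 3.6, repeated queries on a small grid near the estimated maximizer determine the whole function by extrapolation. These queries almost never incur lenient regret. See Appendix E.

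## 4 Conclusion and Discussion

For Matérn priors, we found the amount of exploration that consistency requires in each part of the domain, and showed that GP-TS performs exactly that amount. Its polynomial regret tail is shared by every equally efficient algorithm. For the SE prior, local observations carry global information that GP-TS does not exploit efficiently.

Several questions remain.

- **Shrinking tolerances.** Our limits concern gaps bounded away from zero. They do not determine the leading term of the cumulative regret.
- **Finite horizons.** We give no convergence rates. The iterated logarithms in Theorem 3.5 suggest that its limit is approached very slowly.
- **Other models.** We assume a correct prior and exact posterior sampling. We do not know whether the constants persist when hyperparameters are estimated.

## References

- R. Berman, S. Boucksom, D. Witt Nyström. Fekete points and convergence towards equilibrium measures on complex manifolds. *Acta Math.* 207, 2011.
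- Z. Błocki. Equilibrium measure of a product subset of $\mathbb C^n$. *Proc. Amer. Math. Soc.* 128, 2000.
- X. Cai, S. Gomes, J. Scarlett. Lenient regret and good-action identification in Gaussian process bandits. *ICML*, 2021.
- L. Fan, P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- L. Fan, P. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35, 1997.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
- D. Janz, A. Akhavan, A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- E. Kaufmann, N. Korda, R. Munos. Thompson sampling: an asymptotically optimal finite-time analysis. *ALT*, 2012.
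- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
- J. Kim, D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.
- T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- N. Merlis, S. Mannor. Lenient regret for multi-armed bandits. *AAAI*, 2021.
- S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati, B. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.
- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.* 39, 2014.
- D. Simchi-Levi, Z. Zheng, F. Zhu. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.
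- P. Sollich, C. Williams. Using the equivalent kernel to understand Gaussian process regression. *NIPS*, 2004.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- H. Wang, Y. Zheng, S. Wang, S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.
- H. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41, 1970.
- D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *J. Global Optim.* 56, 2013.

## A Proof of Theorem 3.1

Let $\bar f=T^{-1}\sum_{t\le T}f(x_t)$. Given $\mathcal F_T$, the vector $(f(x_t))_{t\le T}$ has covariance $K-K(K+\sigma^2I)^{-1}K\preceq\sigma^2I$. Hence $\bar f$ has conditional variance at most $\sigma^2/T$.

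The variable $f(x)-\bar f\le R_T/T$ is conditionally Gaussian. Its mean is at least $\mu_T(x)-\max\mu_T$, and its standard deviation is at least $\sigma_T(x)-\sigma/\sqrt T$. Whenever the latter is positive,
$$
\Pr(R_T\ge aT\mid\mathcal F_T)\ge\bar\Phi\left(\frac{a+\max\mu_T-\mu_T(x)}{\sigma_T(x)-\sigma/\sqrt T}\right).\tag{5}
$$

Fix $a>\tau$ and $\eta\in(0,1)$. By Markov's inequality, the left side is at most $e^{-(1-\eta)L_T}$ with probability tending to one. For large $T$, this is at most $\bar\Phi((1-\eta)\sqrt{2L_T})$. Thus, with probability tending to one,
$$
(1-\eta)\sqrt{2L_T}\,\bigl(\sigma_T(x)-\sigma/\sqrt T\bigr)\le a+\max\mu_T-\mu_T(x)\quad\text{for all }x .
$$
Since $\mathbb E\|\mu_T\|_\infty\le\mathbb E\|f\|_\infty$, we get $\|\sigma_T\|_\infty\to0$ in probability. Lemma F.1 with $\xi=\|\sigma_T\|_\infty$ then gives $\|f-\mu_T\|_\infty\to0$ in probability. As $a$ and $\eta$ were arbitrary and $L_T=o(T)$,
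$$
\sup_x\bigl(\sqrt{2L_T}\,\sigma_T(x)-\Delta(x)-\tau\bigr)_+\to0\quad\text{in probability}.
$$

Realize all horizons on one probability space with the same $f$. It suffices to prove the two bounds along subsequences on which this convergence is almost sure. Along such a subsequence, Lemma F.2 gives, for every open cube $Q\subset\{\Delta>\varepsilon\}$,
$$
\liminf N_T(Q)/L_T^\kappa\ge c_*|Q|\,(\sup\nolimits_Q\Delta+\tau)^{-2\kappa}.
$$
Summing over finite families of small disjoint cubes proves the first bound. Weighting each cube by $\inf_Q\Delta$ and using Lemma F.4 proves the second. The bound in expectation follows because $LR_T(\varepsilon)\ge0$ and $\mathcal C_\tau(\varepsilon)\le c_*\varepsilon^{1-2\kappa}$. ∎

## B Proof of Theorem 3.2

**Lemma B.1.** For either kernel, and for GP-TS($b$) or GP-UCB($b$), the following hold almost surely: $\max g_t\to f(x^*)$,
$$
\lambda_T\sigma_T(x)\le\Delta(x)+o(1)\quad\text{uniformly in }x,\tag{6}
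$$
$$
\lambda_t\sigma_{t-1}(x_t)\ge\Delta(x_t)-o(1).\tag{7}
$$

*Proof.* Apply Lemma F.1 with $\xi=1/\log t$ and $u^2=2\log t+4\log\log t$. By the Borel–Cantelli lemma, almost surely,
$$
|g_t-\mu_{t-1}|\le(1+o(1))\lambda_t\sigma_{t-1}+o(1)\quad\text{uniformly}.\tag{8}
$$
For GP-UCB($b$) this holds by definition. By martingale convergence in $C(\mathcal X)$, $\mu_t=\mathbb E[f\mid\mathcal F_t]$ converges uniformly, almost surely, to some $\mu_\infty$.

Fix $\eta\in(0,1)$. Call round $t$ an *overshoot* if $\max g_t\ge\max\mu_{t-1}+\eta$, and let $p_t$ be its probability given $\mathcal F_{t-1}$. By (8), all late overshoots have $\lambda_t\sigma_{t-1}(x_t)\ge\eta/2$. By (4), there are $O(\log^CT)$ overshoots up to time $T$. Lévy's extension of the Borel–Cantelli lemma says that, almost surely, either $\sum p_t<\infty$ or this count is asymptotic to $\sum_{t\le T}p_t$. Hence $\sum_{t\le T}p_t=O(\log^CT)$.

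Suppose that, for a large $T$ and some $x$,
$$
\mu_\infty(x)+(1-\eta)\lambda_T\sigma_T(x)\ge\max\mu_\infty+2\eta .
$$
The means converge uniformly and the variances decrease. Therefore every $t\in(T/2,T]$ satisfies
$$
\mu_{t-1}(x)+(1-\eta)\lambda_T\sigma_{t-1}(x)\ge\max\mu_{t-1}+\eta .
$$
For GP-TS($b$) this gives $p_t\ge\bar\Phi((1-\eta)\sqrt{2\log T})\ge T^{-1+\eta}$. For GP-UCB($b$) it gives $p_t=1$. In both cases $\sum_{t\le T}p_t\ge T^\eta/2$, which is impossible for large $T$.

Thus $(1-\eta)\lambda_T\sigma_T\le\max\mu_\infty-\mu_\infty+2\eta$ eventually. In particular, $\mathbb E(f(x)-\mu_T(x))^2=\mathbb E\sigma_T^2(x)\to0$, so $\mu_\infty=f$ almost surely. Letting $\eta\downarrow0$ along a sequence proves (6).

By (6) and (8), $g_t\le f(x^*)+o(1)$ uniformly and $g_t(x^*)\to f(x^*)$. Hence $g_t(x_t)\to f(x^*)$, and (8) at $x_t$ gives (7). ∎

The next lemma is deterministic.

**Lemma B.2.** Let $k$ be Matérn, $\tau\ge0$ and $H=\Delta+\tau$. Suppose that $\lambda_T\sigma_T\le H+o(1)$ uniformly. Suppose also that, for each $a>0$, $\lambda_t\sigma_{t-1}(x_t)\ge H(x_t)-o(1)$ along the rounds with $r_t\ge a$. Then $N_T/(\log T)^\kappa\to b^\kappa c_*H^{-2\kappa}dx$ away from $x^*$.

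*Proof.* Fix a closed cube $Q\subset\mathcal X\setminus\{x^*\}$, and let $H_-$ and $H_+$ be the minimum and maximum of $H$ on $Q$. Put
$$
n(u)=N_{\lfloor e^u\rfloor}(Q),\qquad n_0(u)=\sigma^2|Q|\,(2bJu/H_+^2)^\kappa,\qquad z(u)=n(u)/n_0(u).
$$
The first hypothesis and Lemma F.2 give $\liminf z\ge1$. This remains true if only interior points of $Q$ are counted.

Apply (3) to the rounds $t\le e^u$ with $x_t\in Q$. By the second hypothesis and integration by parts, the left side of (3) is at least
$$
(1-o(1))\frac{H_-^2}{2b\sigma^2}\int_1^u\frac{dn(v)}v
=(1-o(1))\frac{H_-^2}{2b\sigma^2}\left(\frac{n(u)}u+\int_1^u\frac{n(v)}{v^2}\,dv\right).
$$
Bounded terms have been absorbed because the expression diverges. Using $\liminf z\ge1$ in the integral, this is at least
$$
(1-o(1))\frac{H_-^2\,n_0(u)}{2b\sigma^2u}\left(z(u)+\frac1{\kappa-1}\right).
$$
By Lemma F.3, the right side of (3) is at most
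$$
(1+o(1))\frac{H_+^2\,n_0(u)}{2b\sigma^2u}\cdot\frac\kappa{\kappa-1}\,z(u)^{1-1/\kappa}.
$$
Therefore
$$
\limsup_{u\to\infty}\Psi(z(u))\le\frac{H_+^2}{H_-^2},\qquad\text{where}\quad\Psi(z)=\frac{(\kappa-1)z+1}{\kappa z^{1-1/\kappa}} .
$$
On $[1,\infty)$, $\Psi$ increases strictly from $1$ to $\infty$. So all limit points of $z$ lie in $[1,\Psi^{-1}(H_+^2/H_-^2)]$.

Now partition $\mathcal X$ into a fine grid. As the mesh tends to zero, $H_+/H_-\to1$ uniformly over the cubes that meet a given compact subset of $\mathcal X\setminus\{x^*\}$. Lower sums over open cubes and upper sums over closed cubes prove the lemma. ∎

Lemmas B.1, B.2 and F.4 give the almost sure claims of Theorem 3.2.

**Convergence in $L^1$ for GP-TS.** Write $r_t=u_t+v_t$, where $u_t=g_t(x_t)-f(x_t)$ and $v_t=\max f-\max g_t$. Let $\phi(y)=y\mathbf 1\{y\ge\varepsilon/2\}$. Then
$$
LR_T(\varepsilon)\le2\sum_{t\le T}\phi(u_t)+2\sum_{t\le T}\phi(v_t).\tag{9}
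$$

By Lemma F.1, with probability at least $1-T^{-4}$ we have $|g_t-f|\le C\sqrt{\log T}\,\sigma_{t-1}$ for all $t\le T$. On this event, (4) gives $\#\{t\le T:u_t\ge y\}\le C(\log T)^\kappa y^{-2\kappa}$. Summing over dyadic $y\ge\varepsilon/2$ yields $\sum\phi(u_t)\le C(\log T)^\kappa$. Each $g_t$ has the prior law, so by the Cauchy–Schwarz inequality the complementary event contributes $O(1/T)$ to $\mathbb E\sum\phi(u_t)$. Hence $\sum\phi(u_t)/(\log T)^\kappa$ is uniformly integrable.

Given $\mathcal F_{t-1}$, $f$ and $g_t$ are independent and identically distributed. Thus $\mathbb E\phi(v_t)=\mathbb E\phi(-v_t)$. We have $-v_t\le u_t$, and $\sum_{t\ge1}\phi(-v_t)<\infty$ almost surely because $v_t\to0$. Uniform integrability now gives
$$
\mathbb E\sum_{t\le T}\phi(v_t)=\mathbb E\sum_{t\le T}\phi(-v_t)=o\bigl((\log T)^\kappa\bigr).
$$
By (9), $LR_T(\varepsilon)/(\log T)^\kappa$ is uniformly integrable, so it converges in $L^1$. ∎

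## C Proof of Theorem 3.3

By Theorem 3.2, the infimum is $O(\log^\kappa T)$. By (1), algorithms within $1$ of the infimum satisfy the hypothesis of Theorem 3.1 with $\tau=\varepsilon$ and $L_T=\log T$. This proves the lower bound.

For the upper bound, fix $0<\tau<\varepsilon$ and $b>1$, and let $U_t=\mu_{t-1}+\lambda_t\sigma_{t-1}$. If $\max U_t\ge\max\mu_{t-1}+\tau$, *explore* by maximizing $U_t$. Otherwise *exploit* by maximizing $\mu_{t-1}$.

An exploring round has $\lambda_t\sigma_{t-1}(x_t)\ge\tau$. By (4), there are at most $C\log^\kappa T$ such rounds up to time $T$. For large $T$, some $t\in(T/2,T]$ therefore exploits, which gives
$$
\lambda_t\sigma_T\le\max\mu_{t-1}-\mu_{t-1}+\tau .
$$
As in Lemma B.1, it follows that $\mu_t\to f$ uniformly and $\lambda_T\sigma_T\le\Delta+\tau+o(1)$. Consequently $r_t\to0$ along exploiting rounds, while exploring rounds satisfy $\lambda_t\sigma_{t-1}(x_t)\ge r_t+\tau-o(1)$. Lemmas B.2 and F.4 give $LR_T(\varepsilon)/(\log T)^\kappa\to b^\kappa\mathcal C_\tau(\varepsilon)$ almost surely.

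For $t\ge3$, let $E_t$ be the event that $|f-\mu_{t-1}|\le\lambda_t(\sigma_{t-1}+1/\log t)$ on $\mathcal X$. Lemma F.1 gives $\Pr(E_t^c)\le t^{-b+o(1)}$. Since $b>1$, Hölder's inequality shows that $Y=2\|f\|_\infty\sum_t\mathbf 1_{E_t^c}$ is integrable. On $E_t$, an exploiting round has
$$
r_t\le\tau+\lambda_t\sigma_{t-1}(x_t)+2\lambda_t/\log t .
$$
After a deterministic time, $r_t\ge\varepsilon$ in such a round implies $\lambda_t\sigma_{t-1}(x_t)\ge(\varepsilon-\tau)/2$. By (4),
$$
LR_T(\varepsilon)\le C\|f\|_\infty\log^\kappa T+Y .
$$
Apply dominated convergence, and then let $\tau\uparrow\varepsilon$ and $b\downarrow1$. ∎

## D Proof of Theorem 3.4

**Part (i).** By continuity and nondegeneracy of $f$, there is an open cube $Q$ with $p=\Pr(\inf_Q\Delta\ge\varepsilon)>0$. By Markov's inequality, with probability at least $p/2$,
$$
N_T(Q)\le\frac{4n}{p\varepsilon}\qquad\text{and}\qquad\|\mu_T\|_\infty\le\frac{4\,\mathbb E\|f\|_\infty}p .
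$$
On this event, Lemma F.2 provides $x$ with $\sigma_T(x)\ge cn^{-1/(2\kappa)}$. For large $T$ this exceeds $2\sigma/\sqrt T$, because $n\le T$ and $\kappa>1$. Now (5) gives $\Pr(R_T\ge aT)\ge(p/2)\bar\Phi(Cn^{1/(2\kappa)})$, which proves (i).

**Part (ii), upper bound.** Fix $\eta\in(0,1/2)$, and put $L=\log T$ and $s=a/(4L)$. Let $E$ be the event that $\|f\|_\infty\le L$ and $|g_t-f|\le L\sigma_{t-1}$ for all $t\le T$. Lemma F.1 gives $\Pr(E^c)\le e^{-cL^2}$ for large $T$.

Call round $t$ *accurate* if
$$
|f-\mu_{t-1}|\le(1-2\eta)\lambda_T(\sigma_{t-1}+L^{-2})\quad\text{on }\mathcal X .
$$
By Lemma F.1 and Markov's inequality, the probability that more than $T/L^2$ rounds are inaccurate is at most $T^{-b(1-2\eta)^2+o(1)}$.

Call an accurate round a *trial* if $\sigma_{t-1}(x^*)\ge s$. This property is determined by $f$ and $\mathcal F_{t-1}$. A trial *succeeds* if $W_t(x^*)\ge(1-\eta)\sqrt{2L}\,\sigma_{t-1}(x^*)$. Given $f$ and $\mathcal F_{t-1}$, success has probability $\bar\Phi((1-\eta)\sqrt{2L})\ge T^{-1+\eta}$. For large $T$, it implies
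$$
g_t(x_t)-f(x_t)\ge g_t(x^*)-f(x^*)\ge\lambda_T(\eta s-L^{-2})\ge s .
$$
On $E$, a success therefore has $\sigma_{t-1}(x_t)\ge s/L$, so (4) allows at most $L^C$ successes. By the binomial Chernoff bound, the probability that $E$ holds and there are more than $T/L^2$ trials is at most $\exp(-T^{\eta/2})$.

On $E$ we also have $r_t\le L(\sigma_{t-1}(x^*)+\sigma_{t-1}(x_t))$. Hence $r_t\le a/2$ unless the round is inaccurate, is a trial, or has $\sigma_{t-1}(x_t)\ge s$. Outside the exceptional events,
$$
R_T\le aT/2+2L\,(2T/L^2+L^C)<aT .
$$
Letting $\eta\downarrow0$ proves the upper bound.

**Part (ii), lower bound.** If it failed, there would be $T_j\to\infty$ with $\Pr(R_{T_j}\ge T_j/j)<T_j^{-b'}$. Theorem 3.1 would apply along $(T_j)$ with $\tau=0$ and $L_T=b'\log T$. Since $\Pr(\mathcal C_0(\varepsilon)>0)>0$, this contradicts Theorem 3.2. ∎

## E Proofs of Theorems 3.5 and 3.6

Let $w(x)=e^{-|x|^2/(2\ell^2)}$. The functions $\varphi_\alpha(x)=w(x)x^\alpha/(\ell^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$. A polynomial of degree at most $n$ that is bounded by $1$ on $\mathcal X$ has coefficients at most $C^n$. Thus, for $n\ge1$, $|x|\le\sqrt d$ and $\deg p\le n$,
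$$
\sum_{|\alpha|>n}\varphi_\alpha(x)^2\le\frac{(C|x|)^{2n}}{n!},\qquad\|wp\|_{\mathcal H}^2\le C^nn!\,\sup_{\mathcal X}|wp|^2.\tag{10}
$$

### E.1 Proof of Theorem 3.5

Put $L=\log T$ and $m=\log L/\log\log L$, so that $D_T=m^d/d!$. If $n\sim cm$, then $n!=L^{c+o(1)}$ and $C^n=L^{o(1)}$. In pathwise estimates, constants may depend on the sample point.

**Step 1: queries near $x^*$.** Given $\mathcal F_{t-1}$, $x_t$ and $x^*$ have the same law. By monotonicity and (3),
$$
\mathbb E\sigma_T^2(x^*)\le\frac1T\sum_{t\le T}\mathbb E\sigma_{t-1}^2(x_t)\le\frac{C\gamma_T}T .
$$
The Borel–Cantelli lemma at dyadic times gives $\sigma_t(x^*)=O(t^{-1/3})$ almost surely. By Lemma F.1, eventually $|g_t-f|\le C\sqrt{\log t}\,\sigma_{t-1}$. Hence $r_t\le C\sqrt{\log t}\,\sigma_{t-1}(x_t)+t^{-1/4}$ eventually. Since $r_t$ is bounded, a dyadic decomposition and (4) give
$$
\sum_{t\le T}r_t^5\le C+C\sum_{t\le T}\min\{1,\sqrt L\,\sigma_{t-1}(x_t)\}^5\le CL(\log L)^{d+1}.\tag{11}
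$$
The function $\Delta$ is real analytic and vanishes on $\mathcal X$ only at $x^*$. By Łojasiewicz's inequality, there is an integer $j$ such that $q(x)=|x-x^*|^{2j}$ satisfies $q^2\le C\Delta^5$ on $\mathcal X$. The measure $\zeta_T=\sigma^{-2}q^2w^2N_T$ therefore has mass at most $CL(\log L)^{d+1}$.

**Step 2: a local lower bound.** Fix $\eta\in(0,1)$ and let $n=\lfloor(1-\eta)m\rfloor$. For $\deg p\le n$, put $h=qwp$. By (6), $\sigma_T^2\le C/L$. Then (2) and (10) give
$$
\|h\|_{\mathcal H}^2\le L^{1-\eta+o(1)}\sup_{\mathcal X}h^2\le L^{-\eta+o(1)}\Bigl(\|h\|_{\mathcal H}^2+\int p^2d\zeta_T\Bigr).
$$
So $\|h\|_{\mathcal H}^2=o(1)\int p^2d\zeta_T$, uniformly in $p$. Let $B_T(x)=\sup_pp(x)^2/\int p^2d\zeta_T$, the supremum being over nonzero $p$ of degree at most $n$. Another use of (2) gives
$$
q^2w^2B_T\le(1+o(1))\sigma_T^2.\tag{12}
$$

By the Markov brothers' inequality, $\|\nabla p\|_\infty\le Cn^2\|p\|_\infty$ on $\mathcal X$. Thus $|p|\ge\|p\|_\infty/2$ at some point at distance at least $cn^{-2}$ from $x^*$. With (12), this gives $\sup B_T\le n^C/L$, and hence $\zeta_T(\mathcal X)\sup B_T\le e^{o(n)}$.

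Apply Lemma F.5 and (12), and let $\eta\downarrow0$. For every relatively open $U\subset\mathcal X$,
$$
\liminf_T\frac1{\sigma^2D_T}\int_U\sigma_T^2\,dN_T\ge\Pi(U).\tag{13}
$$
Define $M_T=\Delta^2N_T/(2\sigma^2LD_T)$. By (6) and (13),
$$
\liminf_TM_T(U)\ge\Pi(U)\quad\text{whenever }\inf_U\Delta>0.\tag{14}
$$

**Step 3: effective dimension.** For a finitely supported measure $\rho$, let $V_\rho=\sigma^{-2}\int\varphi\otimes\varphi\,d\rho$, where $\varphi=(\varphi_\alpha)$. We claim that
$$
\operatorname{tr}\bigl[V_\rho(I+V_\rho)^{-1}\bigr]\le(1+o(1))D_T\quad\text{if }\rho(\mathcal X)\le L^{1+o(1)}.\tag{15}
$$
The operator in brackets is dominated by both $I$ and $V_\rho$. Use the first bound on the coordinates with $|\alpha|\le(1+\eta)m$. There are $((1+\eta)^d+o(1))D_T$ of them. Use the second bound on the others, which by (10) contribute $L^{-\eta+o(1)}$. Letting $\eta\downarrow0$ proves (15).

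**Step 4: the total mass.** Fix a small $\eta>0$, and choose $a>0$ such that $G=\{\Delta>a\}$ has $\Pi(G)\ge1-\eta$. Parametrize time by $T(s)=\lfloor\exp(e^s)\rfloor$, and put
$$
\theta(s)=\frac{e^{-s}}{2\sigma^2},\quad D(s)=\frac{(s/\log s)^d}{d!},\quad Z(s)=\int_G\Delta^2dN_{T(s)},\quad y(s)=\frac{\theta(s)Z(s)}{D(s)}-1 .
$$
By (14), $y\ge-2\eta$ eventually. We show that $\limsup y=O(\sqrt\eta)$.

Take $s\le s'\le s+4$. All error terms below are uniform in $s'$ as $s\to\infty$. Let $\rho$ and $\rho'$ be the restrictions of $N_{T(s)}$ and $N_{T(s')}$ to $G$, and let $\rho_0=N_{T(s)}-\rho$. Define the concave function $F(\cdot)=\log\det(I+V_{\rho_0}+V_{\cdot})$.

Discarding the new observations outside $G$ increases variances. So (7) gives
$$
F(\rho')-F(\rho)\ge(1-o(1))\int_{(s,s']}\theta\,dZ .
$$
Since $\theta'=-\theta$ and $D$ is eventually increasing, integration by parts gives
$$
\int_{(s,s']}\theta\,dZ\ge D(s)\Bigl(y(s')-y(s)+\int_s^{s'}(1+y)\Bigr).
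$$

For an upper bound, let $\Lambda=\max\{1,\theta(s)Z(s')/D(s)\}$. The derivative of $F(e^v\rho')$ in $v$ is at most the trace in (15) for the measure $e^v\rho'$. By (11), the bound (15) applies for all $v\le0$. Hence
$$
F(\rho')-F(\rho'/\Lambda)\le(1+o(1))D(s)\log\Lambda .
$$
The gradient of $F$ at $\rho$ is $\sigma^{-2}\sigma_{T(s)}^2$. By concavity, (6) and (13),
$$
F(\rho'/\Lambda)-F(\rho)\le\sigma^{-2}\int\sigma_{T(s)}^2\,d(\rho'/\Lambda-\rho)\le(\eta+o(1))D(s).
$$
Also $\log\Lambda\le s'-s+\log(1+y(s')_+)+o(1)$. Combining these estimates,
$$
y(s')-(1+o(1))\log(1+y(s')_+)+\int_s^{s'}y\le y(s)+\eta+o(1).
$$
Put $\chi(v)=\frac12(v_+-\log(1+v_+))\ge0$. Since $y\ge-2\eta$, for all large $s$ we obtain
$$
\chi(y(s'))+\int_s^{s'}y\le y(s)+4\eta.\tag{16}
$$

Taking $s'=s+4$ gives $\int_{s+2}^{s+4}y\le y(s)+8\eta$. So some $s_1\in[s+2,s+4]$ has $y(s_1)\le y(s)/2+4\eta$. Iteration produces times $s_i$, with gaps in $[2,4]$, such that $\limsup y(s_i)\le8\eta$. Applying (16) from each $s_i$ gives $\limsup\chi(y)\le20\eta$. Thus $\limsup M_T(G)\le1+O(\sqrt\eta)$.

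**Step 5: conclusion.** Let $S\subset\mathcal X\setminus\{x^*\}$ be compact, and take $a$ so small that $S\subset G$. Step 4 and (14) give
$$
\limsup M_T(S)\le1+O(\sqrt\eta)-\Pi(G\setminus S)\le\Pi(S)+O(\sqrt\eta).
$$
Let $\eta\downarrow0$. Together with (14), this proves $M_T\to\Pi$ away from $x^*$. Lemma F.4 gives the statement about lenient regret. ∎

### E.2 Proof of Theorem 3.6

The algorithm works in stages $j=2,3,\dots$. With $n=\lceil\log j\rceil$, stage $j$ has three steps.

1. Choose a cube $Q_j\subset\mathcal X$ of side $1/j$ that contains a maximizer of the current posterior mean.
2. Query each point of the equispaced grid of $(n+1)^d$ points in $Q_j$ exactly $j^{4n}$ times.
3. Run $2^j$ rounds of GP-TS, using all observations so far.

**Uniform variance bound.** We claim that $\|\sigma_t\|_\infty\le1/j$ after step 2, for all $j$ beyond a deterministic threshold. By stationarity, place the origin at the lowest vertex of $Q_j$. Take $h$ for which the denominator of (2) is at most $1$. Then $|h|\le\sigma j^{-2n}$ on the grid.

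Write $h=wp+e$, where $wp$ collects the basis terms of degree at most $n$. By (10), $|e(x)|\le(C|x|)^n/\sqrt{n!}$. Hence, on the grid,
$$
|p|\le Cj^{-2n}+(C/j)^n/\sqrt{n!}.
$$
Lagrange interpolation extends this bound to $Q_j$ at the cost of a factor $C^n$. Rescaling $Q_j$ and bounding coefficients extends it to the whole domain at the cost of a factor $(Cj)^n$. Therefore $|h|\le(C/j)^n+C^n/\sqrt{n!}\le1/j$ for large $j$, which proves the claim.

**Lenient regret.** A GP-TS round has $r_t\le2\|g_t-f\|_\infty$. A grid round has $r_t\le2\|f-\mu\|_\infty+\sqrt d\,\|\nabla f\|_\infty/j$, where $\mu$ is the posterior mean at the start of the stage. The variable $\|\nabla f\|_\infty$ has a Gaussian tail. By the claim and Lemma F.1 with $\xi=1/j$, every round of a late stage satisfies $\Pr(r_t\ge\varepsilon)\le e^{-cj^2}$, with $c$ depending on $\varepsilon$.

Stage $j$ has $O(2^j)$ rounds, and $r_t\le2\|f\|_\infty$. By the Cauchy–Schwarz inequality,
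$$
\sup_T\mathbb E[LR_T(\varepsilon)]\le C+C\sum_j2^je^{-cj^2/2}<\infty .
$$

**Cumulative regret.** Up to time $T$ there are $\exp(O((\log\log T)^2))=T^{o(1)}$ grid rounds, each with bounded expected regret. In a GP-TS round, $\mathbb Er_t=\mathbb E[g_t(x_t)-f(x_t)]$, as in Russo and Van Roy (2014). Lemma F.1, the Cauchy–Schwarz inequality and (3) bound the sum of these terms by $C\sqrt{T\gamma_T\log T}$. ∎

## F Supporting Lemmas

**Lemma F.1.** Let $W$ be $f-\mu_t$ or $W_{t+1}$. For $\mathcal F_t$-measurable $\xi\in(0,1]$ and $u\ge0$,
$$
\Pr\Bigl(\sup_x\frac{|W(x)|}{\sigma_t(x)+\xi}>C\sqrt{\log(2/\xi)}+u\Bigm|\mathcal F_t\Bigr)\le e^{-u^2/2}.
$$
If $t\le T$ and $T\ge2$, then also $\Pr\bigl(\sup_x|W|/\sigma_t>C(\sqrt{\log T}+u)\mid\mathcal F_t\bigr)\le e^{-u^2/2}$.

*Proof.* The canonical metric of the prior is at most $C|x-y|^\alpha$ for some $\alpha>0$. It dominates the posterior canonical metric, which dominates $|\sigma_t(x)-\sigma_t(y)|$. Thus $W/(\sigma_t+\xi)$ has variance at most $1$ and canonical metric at most $C|x-y|^\alpha/\xi$. Dudley's entropy bound and the Borell–TIS inequality give the first claim. Taking $h=k(\cdot,x)$ in (2) gives $\sigma_t^2\ge(1+t/\sigma^2)^{-1}$. The second claim follows with $\xi=T^{-1/2}$. ∎

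**Lemma F.2.** Let $k$ be Matérn and let $Q\subset\mathcal X$ be an open cube. As $n\to\infty$, uniformly over all designs with $N_t(Q)\le n$,
$$
\sup_Q\sigma_t^2\ge(1-o(1))\,J\,(\sigma^2|Q|/n)^{1/\kappa}.
$$
The observations outside $Q$ are unrestricted.

*Proof.* Let $\mathcal E(\psi)=(2\pi)^{-d}A^{-1}\int|\hat\psi|^2|\omega|^{2\nu+d}d\omega$. By the Cauchy–Schwarz inequality, the minimum of $\mathcal E(\psi)+\|\psi\|_2^2$ subject to $\psi(0)=1$ is $1/J$. It is attained at $\hat\psi\propto(1+|\omega|^{2\nu+d}/A)^{-1}$. By density in the Sobolev space of order $\nu+d/2$, for any $\eta>0$ there is a real $\psi\in C_c^\infty$ with $\psi(0)=1$ and $\mathcal E(\psi)+\|\psi\|_2^2\le(1+\eta)/J$.

Set $r=(\sigma^2|Q|/n)^{1/(2\nu+d)}$ and $h_x=\psi((\cdot-x)/r)$. A change of variables gives $\|h_x\|_{\mathcal H}^2=r^{-2\nu}(\mathcal E(\psi)+o(1))$. The points $x\in Q$ for which $h_x$ is supported in $Q$ have volume $(1-o(1))|Q|$. Over these points, the average of $\sigma^{-2}\int h_x^2\,dN_t$ is at most
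$$
(1+o(1))\frac{nr^d}{\sigma^2|Q|}\|\psi\|_2^2=(1+o(1))r^{-2\nu}\|\psi\|_2^2 .
$$
By (2), some $x\in Q$ has $\sigma_t^{-2}(x)\le(1+\eta+o(1))r^{-2\nu}/J$. Since $r^{2\nu}=(\sigma^2|Q|/n)^{1/\kappa}$ and $\eta$ is arbitrary, the lemma follows. ∎

**Lemma F.3.** Let $k$ be Matérn and let $Q$ be a closed cube. As $n\to\infty$, uniformly over $z_1,\dots,z_n\in Q$,
$$
\mathcal I(z_1,\dots,z_n)\le(1+o(1))\frac\kappa{\kappa-1}\,J\,|Q|^{1/\kappa}(n/\sigma^2)^{1-1/\kappa}.
$$

*Proof.* Let $Q'\supset Q$ be an open cube of side $P$. Regard $k$ as a function of $x-y$, and put $k_P=\sum_{l\in\mathbb Z^d}k(\cdot+Pl)$. By Poisson summation, the coefficient of $k_P$ on $e_j(x)=e^{2\pi ij\cdot x/P}$ is asymptotic to $P^{-d}A|2\pi j/P|^{-2\nu-d}$ as $|j|\to\infty$.

Away from the origin, $k$ is smooth with exponentially decaying derivatives. So $k-k_P$ is smooth on $(-P,P)^d$. Choose $\chi\in C_c^\infty(Q')$ equal to $1$ on $Q$. Then
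$$
\chi(x)\chi(y)(k-k_P)(x-y)=\sum_{j,l}a_{jl}\,e_j(x)\overline{e_l(y)}
$$
for a Hermitian array $(a_{jl})$ that decays faster than any power. As a quadratic form, this array is dominated by the diagonal array with entries $\sum_l|a_{jl}|$. Therefore, as kernels on $Q$,
$$
k\preceq\sum_jc_j\,e_j\otimes\overline{e_j},\qquad c_j\sim P^{-d}A|2\pi j/P|^{-2\nu-d}.
$$

Since $|e_j|=1$, the identity $\det(I+MM^*)=\det(I+M^*M)$ and Hadamard's inequality give $\mathcal I\le\sum_j\log(1+nc_j/\sigma^2)$. Put $v=n/(\sigma^2P^d)$. By comparison with an integral, this sum is asymptotic to
$$
\frac{P^d}{(2\pi)^d}\int\log\bigl(1+vA|\omega|^{-2\nu-d}\bigr)d\omega=P^d\frac\kappa{\kappa-1}Jv^{1-1/\kappa}.
$$
The equality holds because both sides vanish at $v=0$ and have derivative $P^dJv^{-1/\kappa}$. Finally let $P^d\downarrow|Q|$. ∎

**Lemma F.4.** For each $\varepsilon>0$, the set $\{\Delta=\varepsilon\}$ almost surely has Lebesgue measure zero.

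*Proof.* Fix $x$ and write $f=f(x)k(\cdot,x)+f_0$, with $f_0$ independent of $f(x)$. Then
$$
\Delta(x)=\max_y\{f_0(y)-f(x)(1-k(x,y))\}.
$$
Since $k(x,y)<1$ for $y\ne x$, this is strictly decreasing in $f(x)$ wherever it is positive. Thus $\Pr(\Delta(x)=\varepsilon)=0$, and Fubini's theorem applies. ∎

The last lemma is a known consequence of the following published theorem. Let $N=\binom{n+d}d$. Let $\mathsf V(z_1,\dots,z_N)=\det(z_i^\alpha)_{i\le N,|\alpha|\le n}$, and let $\mathsf V_*$ be the maximum of $|\mathsf V|$ on $\mathcal X^N$. Berman et al. (2011) prove that if $n\to\infty$ and a sequence of configurations satisfies $|\mathsf V|\ge e^{-o(nN)}\mathsf V_*$, then its empirical measures converge weakly to the pluripotential equilibrium measure of $\mathcal X$. For the cube this measure is $\Pi$ (Błocki, 2000).

**Lemma F.5.** Let $n\to\infty$ along a sequence of finite measures $\zeta$ on $\mathcal X$. Put $B(x)=\sup p(x)^2/\int p^2d\zeta$, the supremum being over nonzero polynomials of degree at most $n$. If $\zeta(\mathcal X)\sup_{\mathcal X}B\le e^{o(n)}$, then $B\zeta/N\to\Pi$ weakly.

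*Proof.* Applying the definition of $B$ in each variable gives $\int\mathsf V^2d\zeta^{\otimes N}\ge\mathsf V_*^2(\sup B)^{-N}$. Consider the probability measure proportional to $\mathsf V^2\zeta^{\otimes N}$. It gives the event $\{\mathsf V^2\le e^{-\eta nN}\mathsf V_*^2\}$ probability at most
$$
\bigl(e^{-\eta n}\zeta(\mathcal X)\sup B\bigr)^N .
$$
This tends to zero if $\eta$ tends to zero slowly enough. By the quoted theorem, the empirical measure converges to $\Pi$ in probability. Expanding $\mathsf V$ in a polynomial basis that is orthonormal for $\zeta$ shows that the mean of the empirical measure is $B\zeta/N$. ∎
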